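# The Sampling Cost of Fractional Best-of-n and Other Rank-Based Alignment Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Many alignment policies reweight a reference model by a function $f$ of the reward quantile, which is not observed at inference time. We ask how many reference draws it takes to sample from such a policy. For best-of-$\tau$ with real $\tau>1$, the optimal expected number is exactly $\tau(\lceil\tau\rceil-1)/(\tau-1)$, so best-of-1.5 costs three draws. We then consider generating many independent responses, with total variation error tending to zero for the whole batch. For every continuous $f$ with finite Fisher information, we determine the optimal number of draws per response as the supremum of an explicit Rayleigh quotient. Finally, we study win rate against compute. Exact samplers that spend $c$ draws per response cannot exceed the win rate $c/(c+1)$ of best-of-$c$. With vanishing error, this value can be exceeded for every $c>2$, and for large $c$ the smallest probability of losing lies between $0.73/c$ and $0.87/c$.

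## 1. Introduction

Inference-time alignment raises the reward of a language model by spending extra draws from it. The standard example is best-of-$n$ (Stiennon et al., 2020). Beirami et al. (2025) derived its probability mass function,
$$\pi^{(n)}(y)=F(y)^n-F^-(y)^n, \tag{1}$$
where $F(y)$ and $F^-(y)$ are the reference probabilities of a reward at most, and strictly below, that of $y$. They bounded its KL divergence by $\log n-(n-1)/n$ and its win rate by $n/(n+1)$. They also observed that (1) defines a policy $\pi^{(\tau)}$ for real $\tau\ge1$, and noted in passing that it comes with no evident sampler.

Other policies are likewise specified through $F$. They include the policy with the best win rate at a given KL divergence (Gui et al., 2024), the calibrated procedures of Balashankar et al. (2025), and rewind-and-repeat at a prescribed KL divergence. Distillation methods estimate $F$ from extra draws (Sessa et al., 2024; Amini et al., 2025), and Khalaf et al. (2025) avoid it by randomizing $n$. Our question is the following: *when $F$ is unknown, how many reference draws does an aligned response cost?*

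**Example 1.** Suppose there are two responses, and the worse one has probability $p$. Best-of-1.5 returns it with probability $p^{3/2}$. A fair coin toss between $n=1$ and $n=2$ gives $(p+p^2)/2$. No other advance choice of a random $n$ works either, because $E[p^n]$ is a power series. An optimal sampler takes at least two draws, stops after draw $t$ with probability $3/(2t)$, and returns the *second worst* draw. It uses three draws on average, more than best-of-2.

**Earlier work.** With two responses, exact sampling is a Bernoulli factory problem (Keane & O'Brien, 1994). Mendo (2019) simulates $p^a$, for $a<1$, with stopping probabilities $a/t$. Kozubowski & Podgórski (2018a; 2018b) represent real powers of a distribution function by random extremes, and study the generalized Sibuya law that our stopping time follows. The sampler of Example 1 adapts these ideas, and our contribution there is its optimality. The proof uses a Ramsey reduction in the manner of Moran et al. (1985) and Correa et al. (2019). A recent preprint (arXiv:2612.47133) treats powers of the mass function, a different target, with a counting obstruction similar to one step of ours.

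Our main result concerns batches. Fisher information ratios arise in the comparison of statistical experiments (Le Cam, 1986) and as conversion rates in parametric quantum models (Marvian, 2022; Kazi & Marvian, 2026). The two-outcome case of our lower bound is the expression that Mendo (2019, Theorem 3) obtains for exact factories. Here the unknown is an entire distribution, and the sampler can only select among responses it has drawn. To our knowledge, the optimal rate in this setting was not known.

## 2. Rank-Based Policies and Their Samplers

We fix the prompt and omit it. As in Beirami et al. (2025), a *model* is a reference policy $\pi_{\rm ref}$ on finitely many responses, together with a reward $r$ that takes distinct values on them.

A *profile* is a probability density $f$ on $[0,1]$. Writing $\Psi$ for its distribution function, its policy is
$$\pi_f(y):=\Psi(F(y))-\Psi(F^-(y)).$$
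Best-of-$\tau$ has the profile $\tau u^{\tau-1}$.

Let $y(u)$ be the response with $F^-(y)<u\le F(y)$. Then $\pi_f$ is the law of $y(V)$ for $V\sim f$, so $D_{\rm KL}(\pi_f\|\pi_{\rm ref})\le\int f\log f$ by data processing. Its win rate against $\pi_{\rm ref}$ is the mean of $(F+F^-)/2$. If all reference likelihoods are at most $\delta$, this is within $\delta/2$ of
$$W(f):=\int_0^1uf(u)\,du=1-\int_0^1\Psi(u)\,du,$$
which we call the win rate of the profile.

**Definition 2.1.** A *sampler* for $k$ responses is a randomized procedure that requests independent draws from $\pi_{\rm ref}$. It sees each response, its reward and its reference likelihood, and has no other knowledge of the model. It stops after $N$ draws and returns a list of $k$ responses that it has seen. Its *cost* is the supremum of $E[N]$ over models. Its *error* is the supremum over models of the total variation distance between its output and $\pi_f^{\otimes k}$. It is *exact* if its error is zero.

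Our lower bounds apply to all samplers. The samplers we construct use only comparisons, so they can be analyzed on uniform random numbers.

**Lemma 2.2.** Suppose a procedure that only compares its inputs turns i.i.d. uniform inputs into $k$ selected inputs whose law is within $\varepsilon$ of $f^{\otimes k}$. Then it gives a sampler with error at most $\varepsilon$ and the same law of $N$.

*Proof.* Attach an independent uniform label $\ell_i$ to draw $y_i$. Compare draws by reward, and break ties by label. This orders them as the numbers $U_i=F^-(y_i)+\ell_i\pi_{\rm ref}(y_i)$, which are i.i.d. uniform and satisfy $y_i=y(U_i)$. Applying $y(\cdot)$ cannot increase total variation. ∎

The $i$-th smallest of $t$ uniform numbers has density $\beta_{t,i}$, where
$$\beta_{t,i}(u):=\frac{t!\,u^{i-1}(1-u)^{t-i}}{(i-1)!\,(t-i)!},\qquad \int_0^1\frac{\beta_{t,i}(u)}{u}\,du=\frac{t}{i-1}\quad(i\ge2). \tag{2}$$

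## 3. Cost of One Best-of-τ Response

Let $\tau>1$ and $m:=\lceil\tau\rceil$. Proofs omitted from this and later sections are in Appendix A.

### 3.1. Upper Bound on the Cost

**Lemma 3.1.** For $t=m,m+1,\dots$, stop after draw $t$ with probability $\tau/t$, and return the $m$-th worst draw. This is an exact sampler for $\pi^{(\tau)}$, with $E[N]=\tau(m-1)/(\tau-1)$.

*Proof.* With $(a)_j$ the rising factorial, $P[N=m+j]=\tau\,(m-\tau)_j\,(m-1)!/(m+j)!$. By the binomial series, the output density on uniform inputs is
$$\sum_{j\ge0}P[N=m+j]\,\beta_{m+j,m}(u)=\tau u^{m-1}\sum_{j\ge0}\frac{(m-\tau)_j}{j!}(1-u)^j=\tau u^{\tau-1}.$$
Dividing by $u$ and integrating with (2) gives $E[N]/(m-1)=\tau/(\tau-1)$. ∎

### 3.2. Lower Bound on the Cost

For one response, reward values, likelihoods and adaptive stopping do not help in the worst case.

**Lemma 3.2.** Suppose $f$ has one-response samplers of cost at most $C<\infty$ and arbitrarily small error. Then there are probability weights $q_{t,i}$ with $f=\sum q_{t,i}\beta_{t,i}$ almost everywhere and $\sum t\,q_{t,i}\le C$.

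**Theorem 3.3.** The least cost of an exact sampler for one best-of-$\tau$ response is
$$\frac{\tau(\lceil\tau\rceil-1)}{\tau-1}.$$
At any fixed smaller cost, the error is bounded away from zero.

*Proof.* Lemma 3.1 attains this cost. Conversely, take the weights of Lemma 3.2. If $q_{t,i}>0$, then $u^\tau\ge q_{t,i}\int_0^u\beta_{t,i}\ge q_{t,i}u^i$ for all $u$, which forces $i\ge m$. By (2),
$$\frac{\tau}{\tau-1}=\sum_{t,i}q_{t,i}\frac{t}{i-1}\le\frac{C}{m-1}.\qquad∎$$

The cost is $n$ at $\tau=n$, jumps to $n^2/(n-1)$ just above each integer $n\ge2$, and diverges as $\tau\downarrow1$. Best-of-1.01 costs 101 draws.

## 4. Cost of Many Independent Responses

Evaluation and distillation call for many independent responses to a prompt, and these can share draws. For best-of-$\tau$, sharing removes the surcharge of Theorem 3.3.

**Theorem 4.1.** For $\tau>1$, there is an exact sampler for $k$ best-of-$\tau$ responses with cost at most $k\tau+O_\tau(k^{1/\tau})$.

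To treat general profiles, we allow a vanishing error.

**Definition 4.2.** The *amortized cost* $C_\infty(f)$ is the infimum of those $c$ for which there are samplers for $k=1,2,\dots$ responses with cost at most $(c+o(1))k$ and error tending to zero.

The error is measured on the joint law. In the limit, no test can tell the batch from $k$ independent draws of $\pi_f$.

**Assumption 4.3.** The profile $f$ is continuous on $[0,1]$, the function $s:=\sqrt f$ is locally absolutely continuous on $(0,1)$, and the Fisher information $I(f):=4\int_0^1u(1-u)s'(u)^2\,du$ is finite.

The profile may vanish on intervals. Every profile that has an exact sampler of finite cost satisfies the assumption (Lemma A.1). Our main result follows.

**Theorem 4.4.** Under Assumption 4.3,
$$C_\infty(f)=\Lambda(f):=\sup_H\ \frac{\int_{\{f>0\}}\big((fH)'\big)^2/f}{\int_0^1(H')^2}, \tag{3}$$
where $H$ ranges over nonzero absolutely continuous functions with $H(0)=H(1)=0$ and $H'\in L^2$. Every $c>\Lambda(f)$ is achieved by drawing $\lceil ck\rceil$ responses at once and using only their ranking. Moreover, with $M:=\max f$,
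$$M\le\Lambda(f)\le\big(\sqrt M+\sqrt{I(f)}\big)^2. \tag{4}$$

A small change $H$ in the reference distribution function changes the aligned one by $fH$. The quotient in (3) compares how detectable this change is from one aligned response and from one reference draw.

If $F$ were known, rejection sampling would use $M$ draws per response. For some profiles, not knowing $F$ costs nothing more.

**Corollary 4.5.** If $f\in C^2[0,1]$ is positive and log-convex, then $C_\infty(f)=\max f$. This includes the win rate optimal profiles $f\propto e^{\lambda u}$.

*Proof.* Integration by parts gives
$$\int\frac{((fH)')^2}{f}=\int f\,(H')^2+\int QH^2,\qquad Q:=\frac{(f')^2}{f}-f''. \tag{5}$$
Here $Q=-f\,(\log f)''\le0$, so $\Lambda(f)\le M$. Now use (4). ∎

### 4.1. Lower Bound on the Amortized Cost

Take *knots* $0=u_0<u_1<\dots<u_d<u_{d+1}=1$ and $z\in\mathbb R^d$, with $z_0=z_{d+1}=0$. Define
$$J_{\rm in}(z):=\sum_{b=1}^{d+1}\frac{(z_b-z_{b-1})^2}{u_b-u_{b-1}},\qquad J_{\rm out}(z):=\sum_{b=1}^{d+1}\frac{\big(f(u_b)z_b-f(u_{b-1})z_{b-1}\big)^2}{\Psi(u_b)-\Psi(u_{b-1})}.$$

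**Lemma 4.6.** Let $f$ be any profile. If $\Psi'(u_b)=f(u_b)$ for $1\le b\le d$ and the denominators above are positive, then $C_\infty(f)\ge J_{\rm out}(z)/J_{\rm in}(z)$ for all $z\ne0$.

**Lemma 4.7.** Under Assumption 4.3, the bounds (4) hold, and $\Lambda(f)$ is the supremum of $J_{\rm out}(z)/J_{\rm in}(z)$ over $z\neq0$ and over knots $u_1,\dots,u_d$ in $O:=\{u\in(0,1):f(u)>0\}$.

### 4.2. Proposed Sampler

Fix $c>\Lambda(f)$, a number $c'\in(M,c)$, and knots in $O$. Define the $d\times d$ matrices
$$(K_{\rm in})_{ab}:=\min(u_a,u_b)-u_au_b,\qquad (K_{\rm out})_{ab}:=\frac{\min(\Psi(u_a),\Psi(u_b))-\Psi(u_a)\Psi(u_b)}{f(u_a)f(u_b)}.$$
By the formula for the Brownian bridge density, their inverses are the matrices of $J_{\rm in}$ and $J_{\rm out}$. Inversion reverses the positive definite order, so Lemma 4.7 shows that
$$\Sigma:=cK_{\rm out}-K_{\rm in}$$
is positive definite. Put $i_b:=\lfloor k\Psi(u_b)\rfloor$ for $0\le b\le d$, and $i_{d+1}:=k+1$. The sampler is as follows.

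1. Draw $N=\lceil ck\rceil$ responses and rank them from worst to best.
2. Draw $\xi\sim\mathcal N(0,\Sigma)$. Select the *anchor* ranks $R_b:=\lfloor Nu_b+\sqrt N\xi_b\rfloor$ for $1\le b\le d$. Put $R_0:=0$ and $R_{d+1}:=N+1$.
3. Generate $N$ fresh uniform numbers and sort them as $U'_1<\dots<U'_N$. Mark each rank $j$ independently with probability $f(U_j')/c'$.
4. From each gap $R_{b-1}<j<R_b$, select $i_b-i_{b-1}-1$ marked ranks uniformly at random. Return the $k$ selected responses in random order.

If a step is impossible, return any $k$ draws.

The hidden quantiles of the draws already fluctuate with covariance about $K_{\rm in}/N$. Those of an independent aligned batch should fluctuate with covariance about $K_{\rm out}/k$. Step 2 adds the missing fluctuation, which is possible because $c>\Lambda(f)$.

**Lemma 4.8.** For every $\varepsilon_0>0$, the knots can be chosen so that this sampler has error at most $\varepsilon_0$ for all large $k$.

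*Proof of Theorem 4.4.* Lemmas 4.6 and 4.7 give (4) and $C_\infty\ge\Lambda$. For $c>\Lambda$, apply Lemma 4.8 with $\varepsilon_0$ decreasing to zero slowly enough in $k$. ∎

## 5. Rewind-and-Repeat and Its Combination with Best-of-τ

Rewind-and-repeat redraws until the reward passes a threshold. To prescribe its KL divergence as $\log(1/w)$, one must place the threshold at the unknown quantile $1-w$. Beirami et al. (2025) suggest combining it with best-of-$n$. Applying best-of-$\tau$ to its output gives the profile
$$f_{w,\tau}(u):=\frac{\tau}{w}\Big(\frac{u-(1-w)}{w}\Big)^{\tau-1}\mathbf 1(u>1-w),$$
for which
$$W(f_{w,\tau})=1-\frac{w}{\tau+1},\qquad \int f_{w,\tau}\log f_{w,\tau}=\log\frac\tau w-\frac{\tau-1}{\tau}. \tag{6}$$

**Theorem 5.1.** Let $0<w<1$. If $1\le\tau\le2$, then $C_\infty(f_{w,\tau})=\infty$. If $\tau>2$, then $C_\infty(f_{w,\tau})=\tau/(\gamma w)$, where $\gamma\in(0,1)$ is the unique solution of
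$$\sum_{j\ge1}\frac{\gamma^j}{(\tau-1)j-1}=\frac1{1-w}. \tag{7}$$

Thus no fixed number of draws per response suffices for rewind-and-repeat at a prescribed quantile. For $\tau>2$, not knowing the threshold costs exactly a factor $1/\gamma$.

## 6. Win Rate vs Compute Tradeoffs

We now fix a budget of $c>1$ draws per response. With a known threshold, rewind-and-repeat loses with probability $1/(2c)$. Without that knowledge, best-of-$c$ is the best that exact samplers can do.

**Theorem 6.1.** If $f$ has an exact sampler for $k$ responses with cost at most $ck$, then $\Psi(u)\ge u^c$ for all $u$. In particular, $W(f)\le c/(c+1)$.

By Theorem 4.1, this is tight as $k\to\infty$ for every real $c>1$. Allowing a vanishing error changes the answer.

**Theorem 6.2.** Let $W^*(c):=\sup\{W(f):C_\infty(f)\le c\}$. Then:

1. $W^*(c)>c/(c+1)$ for every $c>2$.
2. $1-W^*(c)\le0.87/c$ for every $c\ge6$.
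3. For every $c>1$,
$$1-W^*(c)\ge\frac{c\sin^2\!\big(\pi/(2\sqrt c)\big)-1}{2(c-1)}.$$

As $c\to\infty$, the last bound is asymptotic to $(\pi^2/8-1/2)/c\approx0.734/c$.

Part 2 uses $f_{w,5}$. For large $c$, this profile matches the win rate of best-of-$n$ with at least 13% fewer draws. By (6), it pays less than $0.02$ additional nats of KL divergence in the limit of small likelihoods.

## 7. Conclusion

We determined the optimal cost of one best-of-$\tau$ response (Theorem 3.3) and the optimal amortized cost of every continuous profile with finite Fisher information (Theorem 4.4). We evaluated the latter for rewind-and-repeat followed by best-of-$\tau$ (Theorem 5.1). Best-of-$n$ has the highest win rate for its budget among exactly sampled rank-based policies (Theorem 6.1), but for $n>2$ it loses this property once a vanishing error is allowed (Theorem 6.2).

The batch results concern many responses to one prompt, and Theorem 4.4 gives no rate of convergence in $k$. The sharp constant in Theorem 6.2 and the amortized cost of exact sampling for general profiles remain open.

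## Impact Statement

This work is theoretical. It may help in producing data whose distribution matches a stated alignment policy. The samplers apply to any reward, including a harmful one.

## A. Proofs of the Main Results

### A.1. Proofs of Section 3

*Proof of Lemma 3.2.* For each $L$, choose a sampler with cost at most $C$ and error at most $1/L$. Name infinitely many responses $1,2,\dots$, and give response $a$ the reward $a$.

Let $A$ be a set of $t\le L$ responses. Show them to the sampler in uniformly random order, each with likelihood $1/L$. Let $q_{t,i}(A)$ be the probability that it stops exactly after draw $t$ and returns the $i$-th worst. Color $A$ by the vector $(\lfloor Lq_{t,i}(A)\rfloor/L)_{i\le t}$.

Ramsey's theorem states that any finite coloring of the $t$-subsets of an infinite set is constant on the $t$-subsets of some infinite subset. Applying it for $t=1,\dots,L$ in turn gives an infinite set whose $t$-subsets have a single color $(q^{(L)}_{t,i})_i$ for each $t\le L$. Let $\pi_{\rm ref}$ be uniform on $L$ of its elements, and let $y$ be the output.

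Fix $t$ and let $L\to\infty$. The first $t$ draws of the input stream are distinct with probability tending to one. Given this, they form a uniform $t$-subset in uniform order. Hence
$$P[N=t,\ F(y)\le u]=\sum_{i\le t}q^{(L)}_{t,i}\int_0^u\beta_{t,i}+o(1).$$
Pass to a subsequence along which every $q^{(L)}_{t,i}$ has a limit $q_{t,i}$. Since $P[N>T]\le C/T$, we may sum over $t$ in the limit. Under $\pi_f$, the probability of $F(y)\le u$ is $\Psi(\lfloor uL\rfloor/L)$. Therefore $\Psi(u)=\sum q_{t,i}\int_0^u\beta_{t,i}$. Taking $u=1$ shows that the weights sum to one, and Fatou's lemma gives $\sum tq_{t,i}\le C$. ∎

### A.2. Proofs of Section 4

*Proof of Theorem 4.1.* We define a procedure $\mathcal A_k$ on uniform inputs, with $\mathcal A_0$ doing nothing. Let $m_k:=\lceil k\tau\rceil$. First run Lemma 3.1 with parameter $k\tau$. It reads $N$ inputs and selects $V$. Then run $\mathcal A_{k-1}$ on the stream of inputs below $V$, beginning with the $m_k-1$ already read.

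Given $(N,V)$, this stream divided by $V$ is i.i.d. uniform. The waiting times for its later entries are geometric with mean $1/V$, independently of their values. The variable $V$ has the law of the maximum of $k$ independent variables with distribution function $u^\tau$. By induction, the other outputs are distributed as a set of $k-1$ independent variables with distribution function $(u/V)^\tau$. This is the correct conditional law, so the shuffled output is exact.

Let $N_k\ge m_k$ be the total number of inputs read, and put $a_k:=E[1/V]=k\tau/(k\tau-1)$. Then
$$E[N_k]=a_k(m_k-1)+a_kE\big[(N_{k-1}-m_k+1)_+\big].$$
Put $e_k:=E[N_k]-m_k+1$, so $e_0=1$. As $m_k-1\ge m_{k-1}$, the last expectation is at most $e_{k-1}-1$. As $m_k-1\le k\tau$, we have $(a_k-1)(m_k-1)\le a_k$. Hence $e_k\le a_ke_{k-1}$, and
$$E[N_k]\le k\tau+\prod_{j=1}^k\Big(1-\frac1{j\tau}\Big)^{-1}=k\tau+O_\tau(k^{1/\tau}).\qquad∎$$

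**Lemma A.1.** If $f$ has an exact sampler of finite cost $C$, then a version of $f$ satisfies Assumption 4.3, with $I(f)\le C-1$.

*Proof.* Keep one output and apply Lemma 3.2. Since $\beta_{t,i}\le t$, the series for $f$ converges uniformly. The function $s$ is the $\ell^2$ norm of $(\sqrt{q_{t,i}\beta_{t,i}})_{t,i}$, so Minkowski's inequality gives
$$|s(v)-s(u)|\le\int_u^v\Big(\sum q_{t,i}\big((\sqrt{\beta_{t,i}})'\big)^2\Big)^{1/2}.$$
It therefore suffices to show $I(\beta_{t,i})=t-1$. With $a=i-1$, $b=t-i$ and $U\sim\beta_{t,i}$,
$$I(\beta_{t,i})=E\Big[a^2\tfrac{1-U}{U}+b^2\tfrac{U}{1-U}-2ab\Big]=a(b+1)+b(a+1)-2ab=t-1.\qquad∎$$

For a distribution $p$ on classes $\{1,\dots,d+1\}$, let $\Psi p$ be the distribution obtained by applying $\Psi$ to its cumulative sums.

**Lemma A.2.** Suppose a sampler for $k$ responses has cost $C<\infty$ and error $\varepsilon$. For any $p^0\ll p^1$, there are laws $\mu^0,\mu^1$ such that $\mu^h$ is within $\varepsilon$ of $(\Psi p^h)^{\otimes k}$ in total variation, and
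$$D_{\rm KL}(\mu^0\|\mu^1)\le C\,D_{\rm KL}(p^0\|p^1).$$

*Proof.* Let $\pi_{\rm ref}$ be uniform on responses $1,\dots,L$. Under hypothesis $h$, give response $a$ an independent class $B_a\sim p^h$ and the reward $B_a+a/(L+1)$. Let $\mu^h_L$ be the law of the classes of the outputs.

A new response reveals one fresh class. Repeated responses and likelihoods reveal nothing more. By Wald's identity, the KL divergence between the two transcripts is $D_{\rm KL}(p^0\|p^1)$ times the expected number of distinct responses seen under hypothesis 0. Data processing gives the stated inequality for $\mu_L^0,\mu_L^1$.

As $L\to\infty$, the class frequencies converge to $p^h$, so the class law under $\pi_f$ converges to $\Psi p^h$. Take subsequential limits of $\mu_L^h$ and use lower semicontinuity of KL divergence. ∎

*Proof of Lemma 4.6.* Take samplers as in Definition 4.2, with rate $c$. Let $p^h$ have cumulative sums $u_b+hz_b/\sqrt k$, for $h=0,1$ and large $k$. Then
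$$D_{\rm KL}(p^0\|p^1)=\frac{J_{\rm in}(z)+o(1)}{2k}.$$
Define
$$\psi(b):=\frac{f(u_b)z_b-f(u_{b-1})z_{b-1}}{\Psi(u_b)-\Psi(u_{b-1})}.$$
Write $J:=J_{\rm out}(z)$, which we may assume positive. Under $\Psi p^0$, the function $\psi$ has mean zero and variance $J$. Under $\Psi p^1$, it has mean $(J+o(1))/\sqrt k$ and variance $J+o(1)$.

Sum $\psi$ over the $k$ classes and divide by $\sqrt k$. Since the errors vanish, the central limit theorem shows that this statistic converges in law to $\mathcal N(0,J)$ under $\mu^0$ and to $\mathcal N(J,J)$ under $\mu^1$. The KL divergence between these limits is $J/2$. Lemma A.2, data processing and lower semicontinuity give $J/2\le cJ_{\rm in}(z)/2$. ∎

In the next two proofs, $1/\eta$ is a large integer, and the *$\eta$-grid* takes as knots the multiples of $\eta$ that lie in $O$. Given a compact subset of $O$, every cell $[u_{b-1},u_b]$ that meets it has length $\eta$ once $\eta$ is small. We also use that $s'=0$ almost everywhere outside $O$.

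*Proof of Lemma 4.7.* The numerator in (3) equals $\|sH'+2s'H\|_2^2$. By Cauchy–Schwarz, $H(u)^2\le u(1-u)\|H'\|_2^2$, which gives the upper bound in (4). If $H$ is supported on an interval shrinking to $u\in(0,1)$, then $\|s'H\|_2/\|H'\|_2\to0$, and the quotient tends to $f(u)$. This gives the lower bound.

Given $H$, put $z_b=H(u_b)$ and $\psi=(fH)'/f\in L^2(f)$. The function $fH$ is absolutely continuous on $[0,1]$, so $J_{\rm out}(z)$ is the squared $L^2(f)$ norm of the projection of $\psi$ onto functions constant on each cell. Also $J_{\rm in}(z)\le\|H'\|_2^2$, with equality if $H$ is linear on each cell. Taking such an $H$ proves $J_{\rm out}\le\Lambda J_{\rm in}$.

Conversely, along $\eta$-grids these projections converge to the identity on continuous functions compactly supported in $O$. By density, they do so on all of $L^2(f)$. For fixed $H$, it follows that $J_{\rm out}(z)$ tends to the numerator in (3). ∎

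**Lemma A.3.** Let $U_1<\dots<U_N$ be sorted independent uniform numbers. If $\rho$ is bounded and locally absolutely continuous on $(0,1)$, then
$$\sum_j\operatorname{Var}\rho(U_j)\le\int_0^1u(1-u)\rho'(u)^2\,du.$$

*Proof.* We use the variance bound of Cacoullos (1982). For independent $X,X'\sim\beta_{N,j}$, Cauchy–Schwarz gives
$$\operatorname{Var}\rho(X)\le E\Big[\mathbf 1(X<X')(X'-X)\int_X^{X'}(\rho')^2\Big]=\int_0^1\rho'(u)^2\,E[(X-EX)\mathbf 1(X>u)]\,du.$$
The last expectation equals $u(1-u)\beta_{N,j}(u)/(N+1)$, as differentiation shows. Now use $\sum_j\beta_{N,j}=N$. ∎

*Proof of Lemma 4.8.* Fix $\varepsilon>0$. Choose a continuous $g$, compactly supported in $O$, with $\int u(1-u)(s'-g)^2\le\varepsilon$. Put $\rho(u):=s(u)-\int_0^ug$. Put $\theta:=g/s$ on $O$ and $\theta:=0$ elsewhere. Then $\theta$ is continuous, with modulus of continuity $\omega$, say. Use an $\eta$-grid fine enough that all cells meeting its support have length $\eta$.

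By Lemma 2.2, we may take the sorted inputs to be uniform order statistics $U_1<\dots<U_N$. Let $V_1<\dots<V_k$ be a sorted i.i.d. sample from $f$. Limits are taken as $k\to\infty$, with the knots fixed.

*Step 1: the anchors have the correct law.* We use the local limit theorem for sample quantiles (Mosteller, 1946), which follows from Stirling's formula in the Dirichlet density. It states that if $r_b=Nu_b+\sqrt Nx_b+O(1)$, the density of $(\sqrt N(U_{r_b}-u_b))_b$ converges locally uniformly to that of $\mathcal N(x,K_{\rm in})$.

By Scheffé's lemma and averaging over $\xi$, the vector $(\sqrt N(U_{R_b}-u_b))_b$ converges in total variation to
$$\mathcal N(0,\Sigma+K_{\rm in})=\mathcal N(0,cK_{\rm out}).$$
The $\Psi(V_i)$ are also uniform order statistics, and $f$ is continuous and positive at $u_1,\dots,u_d$. The same theorem and a change of variables give the same limit for $(\sqrt N(V_{i_b}-u_b))_b$. Thus the total variation distance between $(U_{R_b})_b$ and $(V_{i_b})_b$ tends to zero.

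*Step 2: an ideal marking fills the gaps correctly.* Put $D_j:=U'_j-U_j$, with $D_{N+1}:=0$, and
$$\kappa_b:=1+\theta(u_b)D_{R_b},\qquad \bar a:=\tfrac12(1+M/c')<1.$$
Let $G$ be the event that $R_0<\dots<R_{d+1}$ and that every $\kappa_b$ is positive with $\kappa_b^2M/c'\le\bar a$. Since $\max_j|D_j|\to0$ in probability, $P[G]\to1$.

On $G$, consider an ideal sampler that marks rank $j$ in gap $b$ with probability $\kappa_b^2f(U_j)/c'$ and is otherwise unchanged. Condition on $\xi$, $U'$ and the anchor values. These determine $G$ and each $\kappa_b$. The unordered inputs in each gap are then i.i.d. uniform between the anchors, independently across gaps. Given their number, the marked ones are therefore i.i.d. from $f$ restricted to that interval. This is also the conditional law of the target points between the $V_{i_b}$.

The number of marks in gap $b$, divided by $k$, converges in probability to $(c/c')(\Psi(u_b)-\Psi(u_{b-1}))$. As $c>c'$, there are enough marks with probability tending to one. With Step 1, the error of the ideal sampler tends to zero.

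*Step 3: the two markings are close.* For $a,a'\le\bar a$,
$$(\sqrt a-\sqrt{a'})^2+(\sqrt{1-a}-\sqrt{1-a'})^2\le\frac{(\sqrt a-\sqrt{a'})^2}{1-\bar a}.$$
The left side is the squared Hellinger distance between two Bernoulli laws. This squared distance is subadditive over products and bounds squared total variation. Given $(\xi,U,U')$ in $G$, the two markings are thus within total variation distance $\sqrt{2/(c'-M)}\,\|e\|_2$, where
$$e_j:=s(U_j')-\kappa_bs(U_j)\qquad\text{for }j\text{ in gap }b.$$
Since $g=\theta s$, we can split $e_j$ into four terms:
$$e_j=\big[\rho(U'_j)-\rho(U_j)\big]+\int_{U_j}^{U'_j}\big(g-g(U_j)\big)+s(U_j)\big(\theta(U_j)-\theta(u_b)\big)D_j+s(U_j)\theta(u_b)\big(D_j-D_{R_b}\big).$$
We bound their $\ell^2$ norms, using $E\sum_jD_j^2=2\sum_j\operatorname{Var}U_j\le1$.

- The first has expected square at most $2\varepsilon$, by Lemma A.3.
- The second tends to zero in probability, since $g$ is uniformly continuous and $\max_j|D_j|\to0$.
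- The third is at most $\sqrt M(\omega(\eta)+o_P(1))\|D\|_2$. Indeed, the anchor values converge to the knots, and $\theta$ oscillates by at most $\omega(\eta)$ on every cell.
- For the fourth, condition on $\xi$ with valid anchor ranks. Then $E(D_j-D_{R_b})^2=2\operatorname{Var}(U_{R_b}-U_j)\le2(R_b-j)/N^2$. The sum over gap $b$ is at most $(R_b-R_{b-1})^2/N^2$, which is bounded and tends to $(u_b-u_{b-1})^2$. Only cells of length $\eta$ can have $\theta(u_b)\ne0$. The expected square on $G$ is therefore at most $M\|\theta\|_\infty^2\eta+o(1)$.

Total variation is at most one, so terms that vanish in probability do not contribute in the limit. The limit superior of the error is at most
$$\sqrt{\frac{2}{c'-M}}\Big(\sqrt{2\varepsilon}+\sqrt M\,\omega(\eta)+\|\theta\|_\infty\sqrt{M\eta}\Big).$$
Choosing first $\varepsilon$ and then $\eta$ makes this smaller than $\varepsilon_0$. ∎

### A.3. Proofs of Section 5

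*Proof of Theorem 5.1.* Write $f=f_{w,\tau}$, and regard all functions as functions of $x=u-(1-w)$.

*Case I: $\tau\le2$.* Apply Lemma 4.6 with knots at $x=w2^{-d},\dots,w/4,w/2$ and $z=(1,\dots,1)$. Then $J_{\rm in}\le1/(1-w)+2/w$. If $\tau<2$, the first term of $J_{\rm out}$ is $(\tau/w)^22^{d(2-\tau)}$. If $\tau=2$, each of the $d-1$ inner cells contributes $4/(3w^2)$. In both cases $J_{\rm out}\to\infty$ as $d\to\infty$.

*Case II: $\tau>2$.* Assumption 4.3 holds. The series in (7) increases continuously from $0$ to $\infty$, so $\gamma$ is well defined. Put $c:=\tau/(\gamma w)>\max f$.

The derivative $f'$ is absolutely continuous. Hence (5) holds, with $Q=f'/x$ for $x>0$ and $Q=0$ for $x<0$. To prove $\Lambda(f)=c$, it suffices to show that
$$B(H):=\int(c-f)(H')^2-\int QH^2$$
is nonnegative and vanishes at some nonzero admissible function.

Define $h:=u/(1-w)$ for $x\le0$. For $0<x\le w$, define
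$$h(x):=x\int_x^w\frac{c\,dv}{(c-f(v))v^2}=1-\frac xw+x\int_x^w\frac{f(v)\,dv}{(c-f(v))v^2}.$$
Expanding in a geometric series and using (7), the last integral equals $1/(w(1-w))$ at $x=0$. Since $f(x)/x\to0$, we get $h(0+)=1$ and $h'(0+)=1/(1-w)$. So $h$ is continuously differentiable, positive for $0<u<1$, and zero at both endpoints.

Differentiating the first formula gives $((c-f)h')'=-Qh$ for $x>0$, and this also holds for $x<0$. Integration by parts yields $B(h)=0$. For smooth $H$ compactly supported in $0<u<1$, it also yields
$$B(H)=\int(c-f)\Big(H'-\frac{h'}{h}H\Big)^2\ge0.$$
Such $H$ are dense in the norm $\|H'\|_2$, and $B$ is continuous in that norm by (4). Theorem 4.4 completes the proof. ∎

### A.4. Proofs of Section 6

*Proof of Theorem 6.1.* For $0<u<1$, apply Lemma A.2 with $\varepsilon=0$, $p^0=(1,0)$ and $p^1=(u,1-u)$. It gives $k\log(1/\Psi(u))\le ck\log(1/u)$. Integrating $\Psi(u)\ge u^c$ bounds $W(f)$. ∎

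*Proof of Theorem 6.2.* For part 1, take a small $a>0$, and put $w=1-a$ and $\tau=cw-a/2$. Then $\tau\to c>2$ as $a\to0$, and $w/(\tau+1)<1/(c+1)$. Put $\gamma_0:=\tau/(cw)=1-a/(2cw)$. Since $(\tau-1)j-1\ge(\tau-2)j$, the series in (7) at $\gamma_0$ is at most
$$\frac{\log(2cw/a)}{\tau-2}.$$
This is less than $1/a$ for small $a$. Hence $\gamma>\gamma_0$, and Theorem 5.1 gives $C_\infty(f_{w,\tau})<c$.

For part 2, take $\tau=5$ and $w=5/(0.96c)<1$. Since $\frac1{4j-1}\le\frac1{4j}+\frac1{12j^2}$, the series in (7) at $0.96$ is at most
$$\frac{\log25}{4}+\frac{\pi^2}{72}<1.$$
Hence $\gamma>0.96$, and the amortized cost is at most $c$. The probability of losing is $w/6<0.87/c$.

For part 3, let $C_\infty(f)\le c$. Lemma 4.6 with one knot gives
$$f(u)^2\,u(1-u)\le c\,\Psi(u)(1-\Psi(u))$$
almost everywhere on the interval where $0<\Psi<1$. The continuous function $\arccos\sqrt{\Psi(u)}$ is locally absolutely continuous on that interval, constant on each side of it, and zero at $u=1$. Integrating the resulting bound on its derivative gives
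$$\arccos\sqrt{\Psi(u)}\le\sqrt c\,\arccos\sqrt u.$$
Substituting $u=\cos^2\alpha$,
$$1-W(f)=\int_0^1\Psi\ge\int_0^{\pi/(2\sqrt c)}\cos^2(\sqrt c\,\alpha)\sin(2\alpha)\,d\alpha=\frac{c\sin^2\!\big(\pi/(2\sqrt c)\big)-1}{2(c-1)}.\qquad∎$$
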